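# Approximating Line Balancing with Several Resources

Claude

*Autonomous unpublished manuscript*

**Abstract**

An assembly line is an ordered partition of a poset of tasks into convex subsets, the *stations*, each of which must respect a capacity in each of $d$ resources. We ask how few stations can be guaranteed in polynomial time when the capacity may be enlarged by a factor $b\ge1$. The answer involves the function $\rho$ of bounded-space online bin packing, with $\rho(1)=1.691\ldots$. For all fixed $d\ge2$, $b\ge1$ and $\varepsilon>0$ we find a line with at most $(d\rho(b)+\varepsilon)\,\mathrm{OPT}+O(1)$ stations. The algorithm computes a shortest path through polynomially many ideals of the poset. If comparable tasks may not share a station, we obtain the ratio $d\rho(b)+1$ for every $d\ge1$.

Under a weak form of the layered graph hypothesis of Bazzi and Norouzi-Fard, both ratios are best possible. Under the same hypothesis, the best ratio for minimizing the capacity (cycle time) of a given number of stations is $d+1$, which is 2 for the classical problem. Without any hypothesis, $d+1$ is also the exact worst-case ratio of the column generation bound whose columns are convex subsets.

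**Keywords:** partial order, convex subsets, assembly line balancing, resource constrained scheduling, approximation algorithms, column generation

**AMS Mathematics Subject Classification:** 06A06, 68W25, 90B35, 90C27

## 1 Introduction

This paper is about the following question.

**Line Balancing Trade-off:** Suppose that a poset of tasks can be performed on $m$ stations of unit capacity. How many stations of capacity $b\ge1$ does a polynomial time algorithm need?

We are given a finite poset $(V,\le)$ of *tasks* and a rational *requirement* $s(v)\in[0,1]^d$ for each task. The *load* of $S\subseteq V$ is $s(S)=\sum_{v\in S}s(v)$. A *line* is an ordered partition $(S_1,\dots,S_m)$ of $V$ into *stations* such that $u\le v$, $u\in S_p$ and $v\in S_q$ imply $p\le q$. It has *capacity* $b$ if no component of any $s(S_p)$ exceeds $b$. Let $\mathrm{OPT}$ be the least number of stations in a line of capacity 1. Throughout, $d$ and the rational number $b$ are fixed.

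Each station is a difference of two nested ideals, that is, a convex subset. Queyranne and Wolsey [18] described the convex hull of the convex subsets and showed how to optimize over them; see also Gröflin [9]. Their motivation was a column generation method for line balancing [6]. Here we study the partitioning problem itself.

With $d=1$, minimizing the number of stations is the simple assembly line balancing problem SALBP-1, and minimizing the capacity is SALBP-2. The case $d=2$ is time and space constrained line balancing [2]. For $d=b=1$, simple heuristics have ratio 2 [20], and no asymptotic ratio below $3/2$ is possible unless P = NP [17]. With $d$ resources, filling stations along any linear extension gives the ratio $2d$.

To state our results, put $z_0=1/b$ and define

$$k_i=\lfloor 1/z_{i-1}\rfloor,\qquad z_i=z_{i-1}-\frac1{k_i+1},\qquad \rho(b)=\sum_{i\ge1}\frac1{k_i}. \tag{1}$$

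For example, $\rho(1)=1+\frac12+\frac16+\frac1{42}+\dots=1.691\ldots$. Lee and Lee [14], for $b=1$, and Csirik and Woeginger [4], for all $b$, showed that $\rho(b)$ is the optimal ratio of online bin packing with boundedly many open bins of size $b$.

Our main result (Theorem 10 below) is that, for every $d\ge2$ and $b\ge1$, the asymptotic ratio $d\rho(b)+\varepsilon$ is attainable in polynomial time. Under the *layered graph hypothesis* (LGH), stated in Section 3, no ratio below $d\rho(b)$ is attainable. We also treat two related problems.

A line is *strict* if each station is an antichain. Let $\mathrm{OPT}^<$ be the least number of stations in a strict line of capacity 1.

**Strict Line Problem:** Find a strict line of capacity $b$ with few stations, compared with $\mathrm{OPT}^<$.

This is resource constrained scheduling of unit-time jobs. For $d=1$ it is also called bin packing with precedence constraints [5]. For $b=1$, Garey, Graham, Johnson and Yao [8] obtained the asymptotic ratio $1.7d+1$ in 1976. We obtain $d\rho(b)+1$ for all $d\ge1$ and show that it is optimal under LGH.

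The application in [6, 18] has a prescribed number of stations.

**Cycle Time Problem:** Given $m$, find a line with at most $m$ stations and least capacity.

Its *column generation bound* is the least capacity for which the system

$$\sum_{S\ni v}x_S=1\quad(v\in V),\qquad \sum_S x_S\le m,\qquad x\ge0 \tag{2}$$

is feasible, where $S$ ranges over the convex subsets that respect this capacity. For all $d\ge1$ we show that the worst-case ratio of the optimum to this bound is exactly $d+1$. Under LGH, $d+1$ is also the best approximation ratio.

Section 2 introduces harmonic weights and treats strict lines. Section 3 proves the lower bounds and settles the Cycle Time Problem. Section 4 shows that an ordered partition of a poset can be rearranged so that its initial unions belong to a family of polynomial size, while a prescribed weight stays almost in place. Section 5 derives the main algorithm from this.

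Shortest paths through *all* ideals are a classical exact method for line balancing [10, 11]. Short descriptions of job sets underlie recent work on precedence constrained scheduling with few machines [12, 13, 15, 16], and Lemma 6 below is close to [13, Lemma 7]. The additional difficulty here is that tasks with different requirements cannot be exchanged for one another.

## 2 Harmonic Weights and Strict Lines

From now on we divide all requirements by $b$. Thus optimal lines have capacity $c=1/b$, and the lines we construct have capacity 1.

A number $x\in(0,1]$ has *class* $k$ if $1/(k+1)<x\le1/k$. In that case let $\beta(x)=1/(k(k+1))$, and let $\beta(0)=0$. In (1) we have $0<z_i\le1/(k_i(k_i+1))$, so $\sum_i 1/(k_i+1)=c$. Hence

$$\rho(b)=c+h,\qquad\text{where } h=\sum_{i\ge1}\frac1{k_i(k_i+1)}.$$

The next two lemmas are essentially known; see [4] and [7], respectively. We include their short proofs.

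**Lemma 1.** *If nonnegative numbers $x_1,\dots,x_n$ have sum at most $c$, then $\sum_l\beta(x_l)\le h$.*

*Proof.* We use induction on $n$, for all $c\le1$ at once. If some number has class $k_1$, remove it and apply the induction hypothesis with $z_1$ in place of $c$. Otherwise all classes exceed $k_1$, so $\beta(x_l)\le x_l/(k_1+1)$. The sum is then at most $c/(k_1+1)\le1/(k_1(k_1+1))$. □

**Lemma 2.** *First Fit Decreasing packs numbers $x_1,\dots,x_n\in[0,1]$ into at most $1+\sum_l(x_l+\beta(x_l))$ unit bins.*

*Proof.* Call $x+\beta(x)$ the weight of $x$. Assume that there are at least two bins. Let the first item of the last bin have class $k$, and discard all later items.

A bin has *type* $i$ if its first item has class $i$. If it holds $i$ items of class $i$, its weight is at least 1. Among the bins of type $i$, only the last can hold fewer.

Consider such an exceptional bin, other than the last bin of the packing. Its type is some $i<k$, and its load exceeds $1-1/k$. Each of its items $x$ has $\beta(x)\ge x/(k+1)$, and its first item is at most $1/i$. Its weight is therefore at least

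$$\Big(1-\frac1k\Big)\frac{k+2}{k+1}+\frac1{i(i+1)}-\frac1{i(k+1)}=1-\frac2{k(k+1)}+\frac{k-i}{i(i+1)(k+1)}.$$

This is at least 1 when $2i<k$. At most $k/2$ types remain, so the total shortfall is at most $1/(k+1)$. The weight of the last bin covers it. □

**Theorem 3.** *For all $d\ge1$ and $b\ge1$, a strict line of capacity $b$ with at most $(d\rho(b)+1)\,\mathrm{OPT}^<$ stations can be found in polynomial time.*

*Proof.* Group the tasks by the length of a longest chain ending at them. This gives at most $\mathrm{OPT}^<$ antichains. Pack them one after the other by Lemma 2, using the sizes $\|s(v)\|_\infty$. Apply Lemma 1 to each resource in each station of an optimal line. It shows that the total weight is at most $d(c+h)\,\mathrm{OPT}^<$. □

## 3 Lower Bounds and the Cycle Time Problem

A *layered graph* has $\kappa$ layers of $n$ nodes each, and each arc goes from one layer to the next. Let $\delta>0$.

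- The graph is *$\delta$-ordered* if the nodes of each layer can be numbered $1,\dots,n$ so that every arc $(u,v)$ satisfies $\mathrm{no}(u)\le\mathrm{no}(v)+\delta n$.
- It is *$\delta$-expanding* if any two sets of at least $\delta n$ nodes in consecutive layers are joined by an arc.

**Layered Graph Hypothesis (LGH):** For every $\kappa\ge2$ and every sufficiently small $\delta>0$, no polynomial time algorithm distinguishes $\delta$-ordered from $\delta$-expanding layered graphs.

LGH follows from P ≠ NP together with Hypothesis 5 of Bazzi and Norouzi-Fard [3], by numbering the nodes in the order of their blocks. The case of two layers follows from P ≠ NP and a variant of the Unique Games Conjecture [1]; see [3, Theorem 4]. Jansen and Ohnesorge [13] recently proved an NP-hardness result for layered graphs of this kind and used it in place of that hypothesis. We keep LGH as an explicit assumption. Our reduction follows the pipelining reductions of [3, 19], with the item sizes of the online lower bounds in [4, 14].

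**Theorem 4.** *Assume LGH. Let $d\ge1$, $b\ge1$, $\varepsilon>0$ and $C$ be fixed. No polynomial time algorithm always finds*

*(i) a line of capacity $b$ with at most $(d\rho(b)-\varepsilon)\,\mathrm{OPT}+C$ stations, or*

*(ii) a strict line of capacity $b$ with at most $(d\rho(b)+1-\varepsilon)\,\mathrm{OPT}^<+C$ stations.*

*Proof.* Choose $q\ge2$ such that $R=d\sum_{l\le q}1/k_l$ exceeds $d\rho(b)-\varepsilon/2$. Choose rationals $x_l>1/(k_l+1)$ with $x_1+\dots+x_q\le c$. We may assume that $n$ is large. Put $\lambda=\lceil\delta n\rceil+1$.

*(i)* Use $\kappa=dq$ layers, one for each pair $(i,l)$ with $i\le d$ and $l\le q$. Each node of that layer is a task requiring $x_l$ of resource $i$ and nothing else. The arcs generate the partial order.

If the graph is $\delta$-ordered, put node $v$ of the $a$-th layer in station $\mathrm{no}(v)+a\lambda$. This respects the order, and each station has at most one task from each layer. Hence

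$$\mathrm{OPT}\le n+\kappa\lambda. \tag{3}$$

Now let the graph be $\delta$-expanding, and consider any line of capacity 1. List the tasks of layer $a$ by station. Let $\alpha_a$ be the station of the $\lceil\delta n\rceil$-th task from the beginning, and $\omega_a$ that of the $\lceil\delta n\rceil$-th task from the end. Expansion gives $\omega_a\le\alpha_{a+1}$.

At least $(1-2\delta)n$ tasks of the layer lie in stations $\alpha_a,\dots,\omega_a$. If the layer belongs to the pair $(i,l)$, a station holds at most $k_l$ of them. So $\omega_a-\alpha_a\ge(1-2\delta)n/k_l-1$, and the number of stations is at least

$$R(1-2\delta)n-\kappa. \tag{4}$$

For small $\delta$, an algorithm as in *(i)* would therefore distinguish the two cases.

*(ii)* Follow the $dq$ layers by a *chain layer*, in which each node is replaced by a chain of $n$ tasks with zero requirements. Arcs enter a chain at its first task and leave it at its last. Repeat these $dq+1$ layers $N$ times, so that $\kappa=N(dq+1)$.

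In the ordered case, let $v$ be a node of the $a$-th layer overall, lying in repetition $g\in\{0,\dots,N-1\}$. Start it in station $\mathrm{no}(v)+gn+a\lambda$, and let chains occupy consecutive stations. This line is strict. Each station has at most one task for each pair $(i,l)$. Thus $\mathrm{OPT}^<\le(N+1)n+\kappa\lambda$.

In the expanding case, define $\alpha_a$ for a chain layer by the first tasks of its chains, and $\omega_a$ by their last tasks. Some chain lies entirely in stations $\alpha_a,\dots,\omega_a$, so $\omega_a-\alpha_a\ge n-1$. A strict line therefore has at least $N(R+1)(1-2\delta)n-\kappa$ stations. It remains to take $N$ large and then $\delta$ small. □

**Theorem 5.** *Let $d\ge1$ and consider the Cycle Time Problem.*

*(i) A line whose capacity is at most $d+1$ times the column generation bound can be found in polynomial time.*

*(ii) The supremum of the ratio of the optimum to the column generation bound is $d+1$.*

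*(iii) Under LGH, no polynomial time algorithm has a constant approximation ratio below $d+1$.*

*Proof.* *(i)* Let $A=\|s(V)\|_1/m$. Fill stations along a linear extension. Close each of the first $m-1$ stations as soon as the 1-norm of its load reaches $A$, and put the remaining tasks in station $m$. The capacity is at most $A+\max_v\|s(v)\|_\infty$. By (2), the first term is at most $d$ times the bound, and the second is at most the bound.

For *(ii)* and *(iii)*, take any rational $b\in[1,d+1)$ and use the instances of Theorem 4*(i)*. Since $k_1=\lfloor b\rfloor\le d$ and $q\ge2$, we have $R>1$. Put $m=n+\kappa\lambda$. For small $\delta$ and large $n$, the quantity (4) exceeds $m$. So the optimal capacity is at most $c=1/b$ in the ordered case, and it exceeds 1 in the expanding case. This proves *(iii)*.

For *(ii)*, take $\delta$-expanding graphs whose degrees are bounded independently of $n$. Standard bipartite expanders provide these. Each task is then comparable with $O(1)$ others. Put $x_S=n^{1-\kappa}$ for every antichain $S$ that has one task in each layer. These sets are convex and respect the capacity $c$. Their total value is at most $n$, and each task is covered to an extent between $1-O(1/n)$ and 1. Singletons of total value $O(1)$ complete a solution of (2). So the bound is at most $1/b$, while the optimum exceeds 1. □

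This settles the Cycle Time Problem and, with Theorem 3, the Strict Line Problem under LGH.

## 4 Rearranging an Ordered Partition

This section concerns an arbitrary poset $B$ with $n$ elements and a fixed linear extension. Let $\mathrm{ht}(U)$ be the largest size of a chain in $U\subseteq B$. For a map $f$ on $B$, define its *fragmentation* on $U$ by

$$\mathrm{fr}(f,U)=\sum_k\mathrm{ht}\big(U\cap f^{-1}(k)\big).$$

Small fragmentation means that $U$, listed according to $f$, splits into few antichains. This will allow us to sort tasks by class.

**Lemma 6.** *Let $f:B\to\{1,\dots,q\}$ be order-preserving and let $K\ge1$. There is an order-preserving $r:B\to\{1,\dots,q\}$ with $r\le f$ such that*

*(i) for each $k\ge1$ the filter $\{r>k\}$ has fewer than $K$ minimal elements, and*

*(ii) $\mathrm{fr}(r,\{r<f\})\le n/K$.*

*Proof.* For $k=1,2,\dots$, first give the label $r=k$ to all unlabelled elements with $f=k$. Then, as long as the unlabelled set has at least $K$ minimal elements, give all of these the label $k$. The labelled set is always an ideal. Elements with $r<f$ are labelled in steps of the second kind, and each such step labels an antichain of size at least $K$. □

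The next lemma assigns weighted elements to *slots* $1,\dots,q$. Let $\mathrm{lo}\le\mathrm{hi}$ be order-preserving maps from $F\subseteq B$ to the slots, and call $[\mathrm{lo}(v),\mathrm{hi}(v)]$ the *window* of $v$.

Given $U\subseteq F$, sort the elements $v$ of $F$ by three keys:

1. the value $\mathrm{lo}(v)$;
2. the height of $\{u\in U:u\le v,\ \mathrm{lo}(u)=\mathrm{lo}(v)\}$;
3. the fixed linear extension.

The resulting order $\preceq$ is a linear extension of $F$. Along it, $U$ splits into $\mathrm{fr}(\mathrm{lo},U)$ consecutive antichains.

**Lemma 7.** *Let $a:F\to[0,1]$, and let the slots have capacities $c_k\ge0$ with sum $a(F)$. Suppose that, for every family of disjoint intervals of slots, the elements whose window lies in one of the intervals have weight at most the total capacity of the intervals plus $\Delta$. Let $0<\eta\le1$ and $L=\lceil\eta^{-2}\rceil$. Then there is an order-preserving map $\sigma$ from $F$ to the slots, with $\mathrm{lo}\le\sigma\le\mathrm{hi}$, such that*

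*(i) $\sum_k|a(\sigma^{-1}(k))-c_k|=O(\eta\,a(F)+\Delta/\eta+Lq)$;*

*(ii) $\mathrm{fr}(\sigma,U)\le(L+1)(\mathrm{fr}(\mathrm{lo},U)+q)$;*

*(iii) each set $\{\sigma\le k\}$ is a union of at most $L+1$ sets $\{v\in F:v\preceq u,\ \mathrm{hi}(v)\le g\}$, where $\sigma(u)\le k$ and $g$ is a value of $\mathrm{hi}$.*

*Proof.* Represent the slots by consecutive time intervals, open on the left and closed on the right, of lengths $(1+\eta)c_k+1$. Regard $v$ as a job on a single preemptive machine. Its duration is $a'(v)=a(v)+1/|F|$. It is released at the start of slot $\mathrm{lo}(v)$ and due at the end of slot $\mathrm{hi}(v)$.

The *busy periods* of a job set are the maximal intervals of work when the machine processes only this set and never idles unnecessarily. They do not depend on the order of processing.

Put $A_0=F$. Let $A_{\ell+1}$ consist of the jobs of $A_\ell$ that are due strictly before the end of the busy period of $A_\ell$ in which they are released. The window of such a job lies inside that period. The periods have total length $a'(A_\ell)$, so the hypothesis gives

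$$a'(A_{\ell+1})\le\frac{a'(A_\ell)}{1+\eta}+\Delta+1 .$$

Since $(1+\eta)^L\ge1/\eta$, it follows that

$$a'(A_L)\le\eta\,a'(F)+2(\Delta+1)/\eta. \tag{5}$$

The *level* of $v$ is the largest $\ell\le L$ with $v\in A_\ell$. For a job of level $L$, put $\sigma(v)=\mathrm{lo}(v)$. Process all other jobs with preemptive priority to higher levels and, within a level, in the order $\preceq$. Let $\sigma(v)$ be the slot in which $v$ completes.

The jobs of $A_\ell\setminus A_L$ have priority over all others. Therefore a job of level $\ell<L$ completes within its busy period of $A_\ell$. It is not in $A_{\ell+1}$, so it completes by its due date. Hence $\mathrm{lo}\le\sigma\le\mathrm{hi}$.

We claim that $\sigma(v)\le\sigma(u)$ in each of two cases:

(a) $v\preceq u$, and the level of $v$ is at least that of $u$;

(b) $\mathrm{hi}(v)\le\mathrm{hi}(u)$, and the level $\ell$ of $v$ is less than that of $u$.

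In case (a), $v$ is released no later than $u$, and it either has level $L$ or has priority over $u$. In case (b), the busy period of $A_\ell$ containing $v$ ends by the due date of $v$. The one containing $u$ ends after the due date of $u$. So the former is an earlier period, and $v$ completes before $u$ is released. The claim shows in particular that $\sigma$ is order-preserving.

*(i)* At the start of a slot, at most one job of each level is partly processed. Apart from level $L$, slot $k$ therefore receives weight at most $(1+\eta)c_k+1+2L$. With (5) this bounds the total excess over the capacities. The total deficit equals the total excess.

*(ii)* On each level, $\sigma$ is monotone along $\preceq$. On that level, the slots therefore cut the consecutive antichains of $U$ into at most $\mathrm{fr}(\mathrm{lo},U)+q$ pieces.

*(iii)* Consider the elements of $\{\sigma\le k\}$ having a given level. Let $u$ be the last of them in $\preceq$, and let $g$ be their largest value of $\mathrm{hi}$. The set $\{v\preceq u,\ \mathrm{hi}(v)\le g\}$ contains them all. By (a) and (b), it is contained in $\{\sigma\le k\}$. □

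In the next theorem, the same elements stay in place for both weight functions. This is what will allow us to average over two resources.

**Theorem 8.** *Fix an integer $\Lambda\ge1$ and $\varepsilon>0$. There are a constant $C$ and a polynomial time algorithm that, given a poset $B$, lists a family $\mathcal I$ of ideals with the following property.*

*Let $e:B\to\{1,\dots,m\}$ be order-preserving and take each value at most $\Lambda$ times. Let $a_1,a_2:B\to[0,1]$. Then $\{1,\dots,m\}$ can be divided into $q\le\varepsilon m+1$ intervals of length at most $C$, called* epochs. *The elements that $e$ maps to epoch $p$ can be divided into sets $Q_p$ and $F_p$, so that for each $i\in\{1,2\}$ the set $F=\bigcup_pF_p$ has a partition $Y_1,Y_{3/2},Y_2,\dots,Y_q$ satisfying:*

*(i) every initial union of the sequence $Q_1\cup Y_1,\ Y_{3/2},\ Q_2\cup Y_2,\ \dots,\ Q_q\cup Y_q$ belongs to $\mathcal I$;*

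*(ii) no element of $Y_p$ is comparable with an element of $Q_p$;*

*(iii) $\sum_k\mathrm{ht}(Y_k)\le\varepsilon m+C$;*

*(iv) $\sum_p|a_i(Y_p)-a_i(F_p)|\le\varepsilon m+C$.*

*Here $p$ ranges over integers and $k$ over all indices. Parts may be empty.*

*Proof.* Choose $\eta$ small in terms of $\varepsilon$ and $\Lambda$. Put $D=\lceil\eta^{-2}\rceil$, $L=\lceil\eta^{-4}\rceil$ and $R=D^{2D}$. Then choose integers $K$ and $T_0$ large in terms of all these constants.

Divide $\{1,\dots,m\}$ into $m'=\lceil m/T_0\rceil$ consecutive *periods* of length at most $T_0$. From now on, $e(v)$ denotes the period of $v$. Note that $n\le\Lambda m$.

*Step 1: deadlines.* The dual of Lemma 6 gives an order-preserving $t\ge e$ with $\mathrm{fr}(t,\{t>e\})\le n/K$. Each ideal $\{t\le k\}$ with $k<m'$ has fewer than $K$ maximal elements.

For $i=1,2$, apply the dual of Lemma 7 to $B$, with accuracy $\eta^2$ and the periods as slots. Use the weights $a_i$, the windows $[e,\max\{e,t-R\}]$, the capacities $a_i(e^{-1}(k))$ and the set $U=\{t-R>e\}$. Each window contains $e(v)$, so we may take $\Delta=0$. We obtain order-preserving maps $\sigma_i$ with

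$$\sum_k|a_i(\sigma_i^{-1}(k))-a_i(e^{-1}(k))|=O(\eta^2n+Lm') \tag{6}$$

and $\mathrm{fr}(\sigma_i,U)\le(L+1)(n/K+m')$.

On the set $\{e<t\le e+R\}$ we have $\sigma_i=e$, and each value of $t$ occurs with at most $R$ values of $e$. So the fragmentation of $\sigma_i$ on that set is at most $Rn/K$.

Let $\tau=\min\{\sigma_1,\sigma_2\}$. Since $\tau^{-1}(k)\subseteq\sigma_1^{-1}(k)\cup\sigma_2^{-1}(k)$,

$$\mathrm{fr}(\tau,\{e<t\})=O\big((L+R)n/K+Lm'\big). \tag{7}$$

*Step 2: release dates.* Apply Lemma 6 to $\tau$ to obtain $r\le\tau$. If $r(v)<t(v)$, then either $r(v)<\tau(v)$, or $r(v)=\tau(v)$ and $e(v)<t(v)$. Hence $\mathrm{fr}(r,\{r<t\})$ also satisfies the bound (7).

*Step 3: epochs.* The ranges $[T/D,DT)$ for $T=D^2,D^4,\dots,D^{2D}$ are disjoint. Choose $T$ so that $t(v)-r(v)$ lies in its range for at most $n/D$ elements.

Cut the sequence of periods after every $T$-th period, with a uniformly random offset. If $t(v)-r(v)<T/D$, a cut separates $r(v)$ from $t(v)$ with probability at most $1/D$. Fix an offset for which this happens to at most $n/D$ such elements. The resulting intervals are the epochs.

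Write $\bar r(v)$ and $\bar t(v)$ for the epochs containing $r(v)$ and $t(v)$. Put

$$Q_p=\{\bar r=\bar t=p\},\qquad F=\{\bar r<\bar t\},$$

and let $F_p$ consist of the $v\in F$ with $e(v)$ in epoch $p$.

An element of $U$ has $r\le\sigma_i\le t-R$. As $R\ge T$, it lies in $F$. Hence each element of $Q_p$ has $\sigma_1=\sigma_2=e$, and this period lies in epoch $p$. Moreover, all but $2n/D$ elements of $F$ are *long*, meaning that $t-r\ge DT$.

*Step 4: the rearrangement.* Fix $i$. The slots are now $1,\frac32,2,\dots,q$. Slot $p$ has capacity $a_i(F_p)$, and the other slots have capacity 0. Give $v\in F$ the window $[\bar r(v)+\frac12,\ \bar t(v)-\frac12]$.

To bound $\Delta$, consider a family of disjoint intervals of slots. An interval containing the window of a long element contains at least $D-1$ epochs of $T$ periods each. So there are at most $m'/((D-1)T)$ such intervals. Enlarge each of them by the neighbouring epoch on either side. An epoch has capacity at most $\Lambda T_0T$, so this adds capacity at most $2\Lambda T_0m'/(D-1)$.

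If the window of a long $v$ lay in an interval, then $\sigma_i(v)\in[r(v),t(v)]$ lies in an epoch of the enlarged interval. Outside $F$ we have $\sigma_i=e$. By (6), the weight of these long elements therefore exceeds the enlarged capacity by at most $O(\eta^2n+Lm')$. Adding the elements that are not long, we may take

$$\Delta=O(\eta^2\Lambda m+Lm')+O(1).$$

Apply Lemma 7 to $F$, with accuracy $\eta$ and with all of $F$ as the set $U$. Let $Y_k=\sigma^{-1}(k)$.

The sum in *(iv)* is $O(\eta\Lambda m+Lm'/\eta)+O(1)$. Merging values of a map does not increase its fragmentation, so by Step 2 the sum in *(iii)* is $O(L(L+R)n/K+L^2m')$. The choice of constants gives *(iii)* and *(iv)*.

Let $u\in Q_p$ and $v\in F$. If $u<v$, then $\bar r(v)\ge p$, so $\sigma(v)>p$. Similarly, $v<u$ implies $\sigma(v)<p$. This proves *(ii)*, and it shows that the initial unions in *(i)* are ideals.

*Step 5: the family $\mathcal I$.* Call an ideal *basic* if it has fewer than $K$ maximal elements, or its complement has fewer than $K$ minimal elements. There are $n^{O(K)}$ basic ideals. They include all the sets $E_p=\{\bar r\le p\}$ and $Z_p=\{\bar t\le p\}$.

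Let $\mathcal I$ consist of all ideals that are unions of at most $L+2$ sets $(E\cup S)\cap Z$. Here $E,E',Z,Z'$ are basic, and $S$ is an initial segment of $G=E'\setminus(E\cup Z')$. The set $G$ is sorted by the height of $\{u\in G:u\le v\}$, and then by the fixed linear extension. This family can be listed in polynomial time.

The initial union up to slot $k$ equals $Z_{\lfloor k\rfloor}\cup\{\sigma\le k\}$. Consider one of the sets $\{v\in F:v\preceq u,\ \mathrm{hi}(v)\le g\}$ of Lemma 7*(iii)*, and let $p=\bar r(u)<k$. The elements of $F$ with $\bar r=p$ form the set $E_p\setminus(E_{p-1}\cup Z_p)$. For an initial segment $S$ of it, the set under consideration is

$$F\cap(E_{p-1}\cup S)\cap Z_{g+1/2}.$$

Omitting the intersection with $F$ adds only elements of $Q_1\cup\dots\cup Q_{p-1}$, which already lie in $Z_{\lfloor k\rfloor}$. This proves *(i)*. □

## 5 The Trade-off between Stations and Capacity

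We return to tasks, scaled as in Section 2. Fix $0<\varepsilon\le1/2$. A task is *big* if $\|s(v)\|_\infty>\varepsilon$, and *small* otherwise. Let $B$ be the poset of big tasks.

The *main resource* of a big task $v$ is the first resource in which its requirement is largest. Its *class* $k$ is the class of that requirement. Define

$$w(v)=\frac1k,\qquad \beta(v)=\frac1{k(k+1)},\qquad \xi(v)=\|s(v)\|_1-\frac1{k+1}>0 .$$

Then

$$w(v)+\xi(v)=\|s(v)\|_1+\beta(v). \tag{8}$$

A *pack* is an antichain of $k$ big tasks of class $k$ with the same main resource. A pack fits in one station, so a task placed in a pack costs $w(v)$ stations. We shall save part of this cost by moving tasks from packs into the idle capacity of other stations.

**Lemma 9.** *Let a station have load $y$ with $g=1-\|y\|_1>0$, and let $A$ be a pack with main resource $i$. Some $A'\subseteq A$ can be added to the station within capacity 1 and satisfies*

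$$w(A')\ge\min\{2g,\ 1-2y_i\}-2\xi(A).$$

*Proof.* If all $k$ tasks fit, then $w(A)=1$ and we are done. Otherwise, let the first $l<k$ tasks fit and the next one not. Take these $l$ tasks as $A'$.

If resource $i$ overflows, then $y_i+\frac{l+1}{k+1}+\xi(A)>1$. Hence

$$1-w(A')=\frac{k-l}k\le\frac{2(k-l)}{k+1}<2y_i+2\xi(A).$$

If another resource $i'$ overflows, then $\xi(A)\ge s_{i'}(A)>1-y_{i'}\ge g$. The claimed bound is then negative. □

**The algorithm.** Apply Theorem 8 to $B$, with $\Lambda=\lceil d/\varepsilon\rceil$ and accuracy $\varepsilon^2$, to obtain $\mathcal I$ and an integer $C$. Fix a linear extension of $V$, which breaks all ties below. For $I\subseteq B$, let ${\downarrow}I$ be the ideal of $V$ generated by $I$. For $Q\subseteq B$, let $[Q]$ be the set of tasks $v$ with $u\le v\le u'$ for some $u,u'\in Q$.

Enumerate all pairs $I\subseteq I'$ in $\mathcal I$, all $Q\subseteq I'\setminus I$ with $|Q|\le\Lambda C$, and all order-preserving partitions $Q=Q^1\cup\dots\cup Q^C$ (empty parts allowed). For each choice, form two lists.

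1. The *first list* orders $[Q]$. Sort the tasks $v$ by the largest $l$ such that $v\ge u$ for some $u\in Q^l$. For equal $l$, put the tasks of $[Q^l]$ first. This is a linear extension of $[Q]$, and each $[Q^l]$ is consecutive in it.

2. The *second list* orders the other tasks of ${\downarrow}I'\setminus{\downarrow}I$. Let $Y=I'\setminus(I\cup Q)$, and let the *depth* of $v$ be $\mathrm{ht}\{u\in Y:u\le v\}$. Sort by depth. For equal depth, put the big tasks first, sorted by main resource and class.

A *run* of the second list consists either of all small tasks of one depth, or of all big tasks of one depth, main resource and class.

Let $\mathcal J$ contain every ideal of $V$ that is the union of ${\downarrow}I$, an initial segment of each list, and at most $C/\varepsilon$ further tasks. Also include the unions of ${\downarrow}B$ with the initial segments of $V\setminus{\downarrow}B$. This family has polynomial size.

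Join $J$ to $J'$ in $\mathcal J$ whenever $J\subset J'$ and the convex subset $J'\setminus J$ fits in a station. The algorithm returns the line given by a shortest path from $\emptyset$ to $V$.

**Theorem 10.** *Let $d\ge2$, $b\ge1$ and $\varepsilon>0$ be fixed.*

*(i) A line of capacity $b$ with at most $(d\rho(b)+\varepsilon)\,\mathrm{OPT}+O(1)$ stations can be found in polynomial time.*

*(ii) Under LGH, no polynomial time algorithm guarantees $(d\rho(b)-\varepsilon)\,\mathrm{OPT}+O(1)$ stations of capacity $b$.*

*Proof.* Part *(ii)* is Theorem 4*(i)*. For *(i)*, let $m=\mathrm{OPT}$ and $j=\lfloor b\rfloor=k_1$. We construct two lines whose initial unions lie in $\mathcal J$, and show that their average length is at most $d\rho(b)m+O(\varepsilon m)+O(1)$. The constant in $O(\varepsilon m)$ depends only on $d$, so rescaling $\varepsilon$ then gives the result. We call terms of the form $O(\varepsilon m)+O(1)$ *negligible*.

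Let $e(v)$ be the station of $v\in B$ in an optimal line. For each resource $i$, let $a_i(v)=w(v)$ if $i$ is the main resource of $v$, and $a_i(v)=0$ otherwise. Take the epochs and the sets $Q_p,F_p$ given by Theorem 8 for $e,a_1,a_2$. Let $m_p$ be the length of epoch $p$.

*Step 1: stations common to both lines.* Divide epoch $p$ into $\lceil m_p/j\rceil$ groups of at most $j$ consecutive optimal stations. This partitions $Q_p$ into sets $Q_p^l$ and determines the first list on $[Q_p]$. Pack this list in order, closing a station when the next task does not fit.

A station with load $y$ is *deficient* if it is closed by a big task and $g=1-\|y\|_1>0$. Every other station, except the last of its epoch, has $\|y\|_1>1-\varepsilon$.

The set $[Q_p^l]$ lies within $j$ optimal stations, so its load is at most $jc\le1$ in every resource. It is consecutive in the list. Hence at most one of its tasks closes a station, and

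$$\text{epoch $p$ has at most $m_p/j+1$ deficient stations.} \tag{9}$$

For each deficient station, choose a resource $i$ in which the closing task $v$ does not fit. Then $g\le1-y_i<s_i(v)\le1/j$.

- If $j\ge2$ and $s_i(v)>1/(j+1)$, call the station *marked for* $i$, and put $g'=\max\{0,\ g-\frac1{j(j+1)}\}$.
- Otherwise put $g'=g$.

For $i=1,2$ let $\gamma_i=\min\{2g',\ \max\{0,1-2y_i\}\}$. We have

$$\gamma_1+\gamma_2\ge2g',\qquad \gamma_i\le\frac2{j+1},\qquad \gamma_i=0\ \text{ if the station is marked for } i. \tag{10}$$

The first inequality holds because $(1-2y_1)+(1-2y_2)\ge2g$. The second is clear for $j=1$, and follows from $g'\le1/(j+1)$ for $j\ge2$. The third statement holds because a station marked for $i$ has $y_i>1-1/j\ge1/2$.

*Step 2: a bound for each epoch and resource.* For $1\le i\le d$, let $n_{pi}$ be the number of stations of epoch $p$ marked for $i$. Let $\beta_{pi}$ be the sum of $\beta(v)$ over the tasks of $F_p$ with main resource $i$. Put

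$$u_{pi}=\max\{0,\ m_p/j-n_{pi}-a_i(F_p)\}.$$

We claim that

$$\beta_{pi}+\frac{n_{pi}}{j(j+1)}+\frac{u_{pi}}{j+1}\le h\,m_p. \tag{11}$$

The closing tasks counted by $n_{pi}$ are distinct members of $Q_p$, and their requirements of resource $i$ have class $j$. So if $u_{pi}=0$, then (11) is Lemma 1 summed over the optimal stations of the epoch.

Now let $u_{pi}>0$. Every big task has class at least $j$, so $\beta_{pi}\le a_i(F_p)/(j+1)$. The left side of (11) is then at most $m_p/(j(j+1))\le h\,m_p$.

*Step 3: the line for resource $i\in\{1,2\}$.* Follow the sequence of ideals that Theorem 8 gives for $a_i$. For consecutive ideals $I\subseteq I'$ we place the tasks of ${\downarrow}I'\setminus{\downarrow}I$. We use $Q=Q_p$ at the integer index $p$, and $Q=\emptyset$ at the other indices.

By Theorem 8*(ii)*, the big tasks of $[Q]$ are exactly those of $Q$. The second list is therefore a linear extension of its tasks, and its runs of big tasks are antichains.

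Every task of the second list lies below some task of $Q\cup Y$. By Theorem 8*(ii)* again, if it also lay above a task of $Q$, it would belong to $[Q]$. So the run of depth 0 can be placed before $[Q]$. The remaining runs lie in $[Y]$ and are incomparable with $[Q]$. They may thus be interleaved freely with the stations of Step 1, provided both keep their order.

Divide each run of big tasks with main resource $i$ into packs, leaving over less than one pack. Assign these packs, in order, to the deficient stations of the epoch with $\gamma_i>0$, one pack per station, until packs or stations run out. Each station served receives a subset of its pack $A$ by Lemma 9, of $w$-weight at least $\gamma_i-2\xi(A)$.

After the stations served by a run, place the rest of that run, in order, in new stations. Use $k$ tasks per station for a run of class $k$, and fill stations greedily for a run of small tasks. Runs that serve no station are placed in the same way. At the end, place $V\setminus{\downarrow}B$ as one run of small tasks.

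Each epoch has at most $C$ deficient stations, and each receives at most $1/\varepsilon$ tasks. Hence all initial unions of this line belong to $\mathcal J$.

*Step 4: counting stations.* By Theorem 8*(iii)*, the total number of runs is

$$O\Big(\varepsilon^{-1}\sum_k(\mathrm{ht}(Y_k)+1)\Big),$$

which is negligible. Apart from one station per run, the new stations for big tasks number at most their total $w$-weight. Those for small tasks have load of 1-norm greater than $1-\varepsilon$.

In epoch $p$, the number of packs is at least $a_i(Y_p)$ minus the number of runs. By (9) and (10), at most $m_p/j+1-n_{pi}$ stations need a pack. By Theorem 8*(iv)*, the number of such stations left unserved is at most $\sum_pu_{pi}$, up to negligible terms.

Up to negligible terms, the line for resource $i$ therefore has at most

$$\|s(V\setminus F)\|_1+\sum g+w(F)-\sum\gamma_i+\frac2{j+1}\sum_pu_{pi}+2\xi(F^{(i)})$$

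stations. Here the unindexed sums are over all deficient stations, and $F^{(i)}$ is the set of tasks of $F$ with main resource $i$.

Average this bound over $i=1,2$, using (8) and (10). The average is at most

$$\|s(V)\|_1+\beta(F)+\sum(g-g')+\sum_p\frac{u_{p1}+u_{p2}}{j+1}.$$

Only marked stations contribute to $\sum(g-g')$, each at most $1/(j(j+1))$. Since $\|s(V)\|_1\le dcm$, inequality (11) bounds the whole expression by

$$dcm+\sum_p\sum_{i=1}^d\Big(\beta_{pi}+\frac{n_{pi}}{j(j+1)}+\frac{u_{pi}}{j+1}\Big)\le d(c+h)m=d\rho(b)\,m.$$

The shortest path is no longer than the better of the two lines. □

To sum up, under LGH the asymptotic approximation threshold for stations of capacity $b$ is $d\rho(b)$ for lines with $d\ge2$ resources (Theorem 10). It is $d\rho(b)+1$ for strict lines with $d\ge1$ (Theorems 3 and 4). For the Cycle Time Problem with $d\ge1$ the threshold under LGH is $d+1$, and this is unconditionally the worst-case ratio of the convex subset relaxation (Theorem 5). For non-strict lines with one resource, Theorem 4 gives the lower bound $\rho(b)$ under LGH, but we claim no matching algorithm, since the averaging in Theorem 10 needs two resources. The degree of the polynomial in Theorem 10 grows rapidly with $1/\varepsilon$, and we have not tried to reduce it.
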